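# How Many Points Does $K$-Means Reassign?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal $K$-means clustering is known to be stable when $k=o(\sqrt n)$ of the $n$ samples are changed. We ask how many points such a change moves to another cluster. For a density bounded above and below on a convex body, we show that $k$ worst-case changes reassign more than $s$ points with probability $O(k/\sqrt s)$. When a rotational symmetry produces infinitely many minimizers, this bound is attained at every scale $k^2\le s\le cn$. The typical response is then of order $k^2$, against $O(k)$ for nondegenerate minimizers. For a nondegenerate circle of minimizers we find the exact limit laws. Worst-case changes give the larger of two independent $\frac12$-stable variables, and random resampling gives a squared Cauchy variable. The laws come from the shock statistics of the Burgers equation with Brownian initial data.

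## 1 Introduction

A common way to judge a clustering is to change part of the data, cluster again, and count the points whose assignment has changed [3]. Rakhlin and Caponnetto [1] studied partial changes for the $K$-means objective. They proved that changing $o(\sqrt n)$ samples moves the optimal centers by $o(1)$ in probability, whether the population problem has one minimizer, finitely many, or infinitely many. Their conclusion is the same in all three cases, and it bounds the count only by $o(n)$. We ask for the distribution of the count, and whether it depends on the geometry of the minimizers.

Most other work concerns a complete change of the data. There, stability is governed by uniqueness of the minimizer [4, 5], and for a unique nondegenerate minimizer the rescaled instability is determined by a central limit theorem [6, 7]. For partial changes, Caponnetto and Rakhlin [2] obtain polynomial rates with small exponents that depend on the entropy of the class. Rubinstein and Simma [8] show that, over a finite class with several minimizers, one change alters the empirical minimizer with probability of order $n^{-1/2}$. Escande [9] bounds the distance from empirical minimizers to the set of population minimizers, which leaves open their motion along that set. To our knowledge, neither the typical size nor the law of this motion has been found for $K$-means.

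Let $J_k$ be the largest number of points that can be reassigned by changing $k$ samples. Let $J_k^*$ be the number reassigned when $k$ samples are redrawn independently. In Section 4 we prove that $\mathbb P(J_k>s)\le Ck/\sqrt s$, with no assumption on the minimizers. For spherically symmetric data in any dimension $m\ge2$, and any $K\ge 2$, we prove that
$$\mathbb P(J_k\ge s)\asymp k/\sqrt s\qquad (k^2\le s\le cn).$$
The threshold $k=\sqrt n$ of [1] is thus the point at which a response of size $k^2$ involves a fixed fraction of the sample.

Our main result, in Section 5, gives the limit laws. For two clusters of uniform data in a disc, it reads
$$\mathbb P(J_k\le xk^2)\to\operatorname{erfc}(x^{-1/2})^2\qquad(1\ll k\ll\sqrt n),$$
$$\mathbb P(J^*_k\le xk)\to\tfrac2\pi\arctan(2\sqrt x)\qquad(1\ll k\ll n).$$

Along a circle of minimizers, the derivative of the empirical objective jumps whenever a cell boundary crosses a sample point. The objective therefore resembles an integrated Brownian motion, and changing samples tilts it. The minimizer of a tilted integrated Brownian motion was studied in Burgers turbulence by Sinai [10] and by She, Aurell and Frisch [11]. Its law, which we use, is due to Bertoin [12]; see also [13]. Its jumps are known in physics as static avalanches [14].

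The main difficulty is to justify this description at the empirical minimizer, a location selected by the data, at scales down to $1/n$. We do so in Section 3. The argument there borrows ideas from the isolation lemma [15] and from Erdős's treatment of the Littlewood–Offord problem [16].

## 2 Preliminaries

Throughout, $\mathcal Z\subset\mathbb R^m$ is compact and convex with nonempty interior, $K\ge2$, and $P$ has a density $p$ on $\mathcal Z$ with $0<p_0\le p\le p_1$. The sample $S=(Z_1,\dots,Z_n)$ is i.i.d. from $P$, with $n\ge K$. Constants $c,C>0$ depend only on $P$ and $K$.

A configuration $A=(a_1,\dots,a_K)\in\mathcal Z^K$ gives $z$ the label $i_A(z)$ of its nearest center, ties going to the smallest index. Put
$$h_A(z)=\min_i|z-a_i|^2,\qquad R(A)=\mathbb Eh_A,\qquad F_S(A)=\sum_lh_A(Z_l).$$
For almost every $A$, the gradient of $h_A(z)$ in $A$ is
$$\psi_A(z)=\big(2(a_i-z)\mathbf 1\{i_A(z)=i\}\big)_{i\le K}.$$
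We bound Lipschitz constants in $A$ through this gradient. When the centers are distinct, $\nabla R(A)=\mathbb E\psi_A$.

Let $\mathcal M$ be the compact set of minimizers of $R$. The centers of any $A\in\mathcal M$ are distinct and are the centroids of cells of positive mass [18, Section 4], so they are interior to $\mathcal Z$. The minimizer $\hat A$ of $F_S$ is almost surely unique up to relabeling, because the costs of distinct partitions are distinct polynomials in the data.

**Definition 2.1.** *Let $d(A,B)$ and $N(A,B)$ be the minima, over relabelings of $B$, of $|A-B|$ and of $\#\{l:i_A(Z_l)\ne i_B(Z_l)\}$. Set*
$$\Delta_k=\sup_B d(\hat A,B),\qquad J_k=\max_BN(\hat A,B),$$
*where $B$ ranges over the minimizers of $F_T$ for all $T\in\mathcal Z^n$ differing from $S$ in at most $k$ positions. Set $J_k^*=N(\hat A,B)$, where $B$ is the minimizer after $Z_1,\dots,Z_k$ are replaced by independent copies.*

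Changing $k$ points adds a $Ck$-Lipschitz function to $F_S$. For a convex body $U\subseteq\mathcal Z^K$ we therefore consider
$$M_\lambda(S)=\{B\in U:F_S(B)\le F_S(A)+\lambda|A-B|\text{ for all }A\in U\}.$$
This set contains the minimizers on $U$ of $F_S+g$ for every $\lambda$-Lipschitz $g$. If $F_S-F_T$ is $\lambda'$-Lipschitz, then $M_\lambda(T)\subseteq M_{\lambda+\lambda'}(S)$.

**Lemma 2.1.** *Let $B\in M_\lambda(S)$. If $B$ is interior to $U$, then $|\sum_l\psi_B(Z_l)|\le\lambda$. If $A$ minimizes $F_S$ on $U$ and each of its cells holds at least $cn$ points, then*
$$n|A-B|\le C\big(\lambda+\#\{l:i_A(Z_l)\ne i_B(Z_l)\}\big).$$

*Proof.* Let $F^B$ be the quadratic obtained from $F_S$ by freezing the labels of $B$. It dominates $F_S$ and agrees with it at $B$. Hence $B$ minimizes $F^B+\lambda|\cdot-B|$ on $U$, which gives the first claim. Likewise, $A$ minimizes the strongly convex function $F^A$. If $j$ labels differ, then $F^A-F^B$ is $Cj$-Lipschitz, so
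$$cn|A-B|^2\le F^A(B)-F^A(A)\le F^B(B)-F^B(A)+Cj|A-B|\le(\lambda+Cj)|A-B|.\qquad\square$$

**The chain construction.** Mark each $Z_l$ independently with probability $p_0/p(Z_l)$, and regard the mark as part of the point. Marked points are uniform on $\mathcal Z$. Let $(I_j,O_j)$ be finitely many pairs of subsets of $\mathcal Z$, all disjoint, with $O_j$ a translate of $I_j$. We can generate $S$ in two stages.

1. Reveal everything except which of its two corresponding positions each marked point of $I_j\cup O_j$ occupies. Order the $n_j$ such points at random.
2. Draw independent $X_j\sim\mathrm{Bin}(n_j,\frac12)$. Put the first $X_j$ points in $O_j$ and the others in $I_j$.

Given the first stage, write $S(X)$ for the sample and $\beta(X)$ for its binomial weight. Raising $X_j$ by one translates one point from $I_j$ to $O_j$.

**Discrepancies.** Let $\mathcal G$ consist of the indicators of intersections of at most $2K+2m$ half-spaces, optionally multiplied by a coordinate of $z$ or by the mark. This is a bounded VC-type class. For $V\subseteq\mathcal Z$ put
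$$\operatorname{disc}(V)=\sup_{g\in\mathcal G}\Big|\sum_l(g\mathbf 1_V)(Z_l)-n\mathbb E(g\mathbf 1_V)\Big|,\qquad\Gamma=\frac{\operatorname{disc}(\mathcal Z)}{\sqrt n}.$$
For a VC-type class with envelope $G$, the expected supremum of the centered sums is at most $C(\sum_l\mathbb EG(Z_l)^2)^{1/2}$. This maximal inequality is [19, Theorem 2.14.1], whose proof needs only independence. Together with Talagrand's inequality [20], it gives, whenever $s\ge1$ and $nP(V)\le Cs$,
$$\mathbb P(\Gamma\ge y)\le Ce^{-cy^2},\qquad\mathbb P(\operatorname{disc}(V)\ge y\sqrt s)\le Ce^{-cy}.\tag{1}$$
It also shows that redrawing $k$ points adds to $F_S$ a function with Lipschitz constant $O_P(\sqrt k)$.

## 3 The Objective Near Its Minimizer

Fix $A^\circ\in\mathcal M$, and let $U$ be a cube centered at $A^\circ$ with small diameter $u$. In this section, $\hat A$ is a measurably chosen minimizer of $F_S$ on $U$.

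We first define a distance between partitions. Call $e=\{i,j\}$ *adjacent* if the closed cells of $a_i^\circ$ and $a_j^\circ$ meet in $\mathcal Z$ in a set of positive $(m-1)$-dimensional measure. For each adjacent pair, choose a point of this face that is interior to $\mathcal Z$ and at which all other centers are strictly farther. Take orthonormal coordinates $(x,x_m)$ at this point, with the last axis along $a_i^\circ-a_j^\circ$.

Fix $w>0$ so that the patches $[-w,w]^m$ are disjoint subsets of $\mathcal Z$ on which, for small $u$, only the labels $i,j$ occur for $A\in U$. The bisector of $a_i,a_j$ is the graph $x_m=f_e^A(x)$ of an affine function. Define
$$\rho(A,B)=\max_e\max_{|x|_\infty\le w}|f^A_e(x)-f_e^B(x)|.$$
For $A,B\in U$ we have
$$P(i_A\ne i_B)\le C\rho(A,B)+o_u(1)|A-B|,\tag{2}$$
with $C$ independent of $u$. Indeed, points with labels $i$ under $A$ and $j$ under $B$ lie between the two bisectors. For an adjacent pair, the gap between these is at most $C\rho(A,B)$ throughout $\mathcal Z$. For any other pair, the gap is at most $C|A-B|$, and the points project into a set whose $(m-1)$-dimensional measure tends to zero with $u$.

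For a scale $1\le s\le n$, put $r=s/n$ and cut $U$ into pieces $Q$ by a grid of mesh $r$. Let $V_Q$ be the set of points of $\mathcal Z$ within $br$ of a bisector of some $A\in Q$. Then $P(V_Q)\le Cr$. Given a constant $L$, we can choose the constant $b$ so that all configurations of $U$ within $Lr$ of $Q$ assign the same labels outside $V_Q$. Everything below holds for each sufficiently large $b$.

Let $\hat Q$ be the piece containing $\hat A$, and set
$$\xi(s)=1+\Gamma+\frac{\operatorname{disc}(V_{\hat Q})}{\sqrt s},\qquad\Xi=\sup_{1\le s\le n}\mathbb E\xi(s)<\infty.$$
A union bound over $Q$ would bound $\Xi$ only by a logarithm. The next two lemmas together bound it by a constant.

**Lemma 3.1.** *If $u$ is small enough, then for all $\lambda\ge1$ and $t>0$,*
$$\mathbb P(\operatorname{diam}M_\lambda(S)>t/n)\le C\,\Xi\,\lambda/\sqrt t.$$

*Proof.* It suffices to find a constant $L\ge 1$ such that, for all $s>0$ and $r=s/n$,
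$$\mathbb P\big(\exists B\in M_\lambda(S):Lr<|B-\hat A|\le2Lr\big)\le C\,\Xi\,\lambda/\sqrt s,\tag{3}$$
and to sum over $s=2^jt/(2L)$, $j\ge0$. We may assume $s\ge\lambda^2$ and $Lr\le u$. By Markov's inequality, we may also restrict to the event $\xi(s)\le c_1\sqrt s$, where $c_1$ is a small constant.

On this event every cell of $\hat A$ holds $cn$ points. For $B$ as in (3), Lemma 2.1 and (2) give
$$|B-\hat A|\le C\big(r+\rho(\hat A,B)+o_u(1)|B-\hat A|\big),$$
with $C$ independent of $u$, $L$ and $b$. Taking $u$ small and $L$ large, we obtain $\rho(\hat A,B)\ge11r$.

Grid the coefficients of the functions $f_e^A$ to partition $U$ into classes $\mathcal C$ of $\rho$-diameter at most $r$, and choose representatives $A_{\mathcal C}$. Any configuration is within $\rho$-distance $10r$ of at most $C$ representatives. Put
$$D_{\mathcal C}=\inf\{F_S(B):B\in U,\ \rho(B,A_{\mathcal C})\ge10r\}-\inf_{\mathcal C}F_S.$$
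On the event under study, the class of $\hat A$ satisfies $0\le D_{\mathcal C}\le2L\lambda r$.

*A move that increases $D_{\mathcal C}$.* Split $[-w,w]^{m-1}$ into subcubes of side $w/2$. For each adjacent pair $e$, each subcube and each sign, define two boxes over that subcube:
$$I=\{2r\le\pm(x_m-f_e^{A_{\mathcal C}}(x))<3r\},\qquad O=\{3r\le\pm(x_m-f_e^{A_{\mathcal C}}(x))<4r\}.$$
A *move* translates one point from every box $I$ to the corresponding box $O$.

Let $A\in\mathcal C$ and $\rho(B,A_{\mathcal C})\ge10r$. Each translated point travels away from the bisector of $A$. Along its path, the derivative of $h_B-h_A$ is at least $-Cu$ where the labels of $A$ and $B$ agree, and at least $c$ where they differ.

An affine function with supremum norm at least $10r$ on $[-w,w]^{m-1}$ has constant sign and modulus at least $5r$ on some corner subcube. So for at least one pair of boxes, the labels differ along the whole path. The number of boxes does not depend on $u$. For small $u$, every move therefore increases $D_{\mathcal C}$ by at least $cr$.

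*Counting moves.* The expected number of marked points in each box is $c_2s$ for a constant $c_2$. Let $\zeta_{\mathcal C}$ be one plus $s^{-1/2}$ times the largest deviation of these counts from $c_2s$. If $\hat A\in\mathcal C$ or $D_{\mathcal C}>0$, then $\rho(\hat A,A_{\mathcal C})<10r$. The boxes then lie in $V_{\hat Q}$, and so $\zeta_{\mathcal C}\le\xi(s)$.

Apply the chain construction to these boxes, so that $X\mapsto X+\mathbf 1$ is a move. Suppose $\zeta=\zeta_{\mathcal C}(X)\le c_1\sqrt s$, where $c_1\le\min(1,c_2/2)$. During the first $\lfloor\sqrt s/\zeta\rfloor$ moves, each binomial factor is multiplied at each step by at least
$$\frac{c_2s-\zeta\sqrt s}{c_2s+\zeta\sqrt s}\ge e^{-C\zeta/\sqrt s},$$
and $\zeta_{\mathcal C}$ remains at least $\zeta/2$. Consequently
$$\beta(X)\le\frac C{\sqrt s}\sum_{j\ge1}\zeta_{\mathcal C}(X+j\mathbf 1)\,\beta(X+j\mathbf 1).$$
Each line parallel to $\mathbf 1$ contains at most $C\lambda$ values of $X$ with $0\le D_{\mathcal C}\le2L\lambda r$, and all their successors have $D_{\mathcal C}>0$. Summing over these $X$ and averaging over the first stage gives
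$$\mathbb P\big(0\le D_{\mathcal C}\le2L\lambda r,\ \zeta_{\mathcal C}\le c_1\sqrt s\big)\le\frac{C\lambda}{\sqrt s}\,\mathbb E\big[\xi(s)\mathbf 1\{D_{\mathcal C}>0\}\big].$$
At most $C$ classes have $D_{\mathcal C}>0$ simultaneously. Summing over $\mathcal C$ proves (3). $\square$

The second lemma transfers probability bounds from a fixed piece $Q$ to $\hat Q$. Let $S'=(Z_l')$ be an independent copy of $S$. Form $S^Q$ by replacing $Z_l$ with $Z_l'$ whenever either of the two lies in $V_Q$.

The pair $(Z_l,Z_l^Q)$ is exchangeable, and on $\{Z_l\in V_Q\}$ it equals $(Z_l,Z_l')$. It follows that $S^Q$ has the law of $S$. It also follows that $S^Q$ is independent of the *trace* of $S$ on $V_Q$, meaning the indices, positions and marks of the points of $S$ in $V_Q$.

**Lemma 3.2.** *There is a constant $C_0$ with the following property. Let $y,\Lambda\ge1$ and $\lambda=C_0y\sqrt s$. Let $\mathcal B$ be an event determined by $S$ on which*
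$$\xi(s)\le y\quad\text{and}\quad\operatorname{diam}M_{2\lambda}(S)\le\Lambda r.$$
*Let $E_Q$ be events with $\mathbb P(E_Q\mid S^Q)\le q$. Suppose $E_Q$ occurs whenever $\mathcal B$ occurs, $\hat Q=Q$, and $F_S-F_{S^Q}$ is $\lambda$-Lipschitz on $U$. Then $\mathbb P(\mathcal B)\le Cq\Lambda^{mK}$.*

*Proof.* Write $V=V_Q$. The gradient of $F_S-F_{S^Q}$ is
$$\sum_l\mathbf 1\{Z_l\in V\text{ or }Z_l'\in V\}\big(\psi_A(Z_l)-\psi_A(Z'_l)\big).$$
Its conditional mean given $S$ is $\sum_l\phi_A(Z_l)$, where
$$\phi_A=(1-P(V))\mathbf 1_V\psi_A+P(V)\psi_A-\mathbf 1_V\mathbb E[\psi_A\mathbf 1_{V^c}]-\mathbb E[\psi_A\mathbf 1_V],\qquad\mathbb E\phi_A=0.$$
On $\mathcal B\cap\{\hat Q=Q\}$, this mean has norm at most $C(\operatorname{disc}(V)+r\Gamma\sqrt n)\le Cy\sqrt s$. On the same event, $V$ holds at most $Cs+y\sqrt s$ points of $S$. The maximal inequality, applied conditionally on $S$, then bounds the expected supremum of the fluctuation by $Cy\sqrt s$. For large $C_0$, the Lipschitz condition thus has conditional probability at least $\frac12$.

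When it holds, $\hat A\in M_\lambda(S^Q)\subseteq M_{2\lambda}(S)$. Hence $S^Q$ belongs to the set $H_Q$ of samples whose $M_\lambda$ meets $Q$ and has diameter at most $\Lambda r$. A sample belongs to at most $(\Lambda+2)^{mK}$ of these sets, so
$$\mathbb P(\mathcal B)\le2\sum_Q\mathbb P(E_Q,\ S^Q\in H_Q)\le2q\sum_Q\mathbb P(S\in H_Q)\le2q(\Lambda+2)^{mK}.\qquad\square$$

**Proposition 3.1.** *For $1\le s\le n$, $\lambda\ge1$ and $t,y>0$,*
$$\mathbb P(\xi(s)\ge y)\le Ce^{-cy},\qquad\mathbb P(\operatorname{diam}M_\lambda(S)>t/n)\le C\lambda/\sqrt t.$$
*Moreover, for each $\eta>0$ there is $q>0$, independent of $n$ and $s$, with the following property. If each $E_Q$ is determined by the trace on $V_Q$ and has probability at most $q$, then $\mathbb P(E_{\hat Q})\le\eta$.*

*Proof.* Let $y\ge1$. Apply Lemma 3.2, with $y+1$ in place of $y$, to the event that $y\le\xi(s)<y+1$, that $\Gamma\le y/2$, and that the diameter condition holds. Take $E_Q=\{\operatorname{disc}(V_Q)\ge(y/2-1)\sqrt s\}$. By (1) and Lemma 3.1,
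$$\mathbb P(y\le\xi(s)<y+1)\le Ce^{-cy}\Lambda^{mK}+C\,\Xi\,y/\sqrt\Lambda.$$
The choice $\Lambda=e^{cy/(2mK)}$ gives $\mathbb P(\xi(s)\ge y)\le C\,\Xi\,e^{-c'y}$. Integrating yields $\Xi\le C+C\log\Xi$. Since $\Xi$ is finite, it is at most a constant, and both bounds follow.

For the last claim, Lemma 3.2 gives
$$\mathbb P(E_{\hat Q})\le Cq\Lambda^{mK}+Ce^{-cy}+Cy/\sqrt\Lambda.$$
Choose $y$, then $\Lambda$, then $q$. $\square$

We record one further estimate. If $A,B\in U$ are within a fixed multiple of $r$ of $\hat Q$, then
$$\Big|\sum_l(\psi_B-\psi_A)(Z_l)-n\mathbb E(\psi_B-\psi_A)\Big|\le C\xi(s)\sqrt s.\tag{4}$$
For the part coming from $V_{\hat Q}$, this follows from the definition of $\xi$. Outside $V_{\hat Q}$ the labels agree, so $\psi_B-\psi_A$ coincides with a combination of members of $\mathcal G$ with coefficients $O(r)$. That part contributes at most $C\xi(s)r\sqrt n=C\xi(s)\sqrt{rs}$.

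## 4 Geometry of the Minimizers and the Size of the Response

By compactness, we can fix finitely many cubes as in Section 3, and $\delta>0$, such that the closed $\delta$-ball around any $A$ within $\delta$ of $\mathcal M$ is interior to one of the cubes. We then say that $A$ is *deep* in that cube. The cubes are small enough to contain at most one labeling of any configuration. Section 3 thus applies to the global minimizer $\hat A$ whenever a labeling of it is deep in $U$.

**Theorem 4.1.** *Let $\lambda\ge1$ and $s>0$. With probability at least $1-C\lambda/\sqrt s$, simultaneously for all $\lambda$-Lipschitz $g$ on $\mathcal Z^K$, every minimizer $B$ of $F_S+g$ satisfies $n\,d(\hat A,B)\le s$ and $N(\hat A,B)\le s$. In particular,*
$$\mathbb P(n\Delta_k>s)+\mathbb P(J_k>s)\le Ck/\sqrt s.$$

*Proof.* After adjusting constants, we may assume $\lambda^2\le s\le\delta n$. Since $F_S-nR$ is $C\Gamma\sqrt n$-Lipschitz, $R(B)-\min R\le C(\Gamma+1)/\sqrt n$. So $\hat A$ and all such $B$ are within $\delta$ of $\mathcal M$, except with probability $Ce^{-cn}$.

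We first exclude $d(\hat A,B)\ge\delta$. Consider any pair $A,B$ within $\delta$ of $\mathcal M$ with $d(A,B)\ge\delta$. The function $h_B-h_A$ is negative at some center of $B$ and positive at some center of $A$. Hence there are neighborhoods $U_A,U_B$ and translates $I,O\subset\mathcal Z$ of a small cube such that moving a point from $I$ to $O$ increases
$$\inf_{U_B}F_S-\inf_{U_A}F_S$$
by at least $c$. If $\hat A\in U_A$ and a perturbed minimizer lies in $U_B$, this difference is in $[0,C\lambda]$. In the chain construction, that confines $X$ to $C\lambda$ values, each of weight at most $C(1+n_1)^{-1/2}$, where $n_1\sim\mathrm{Bin}(n,c)$. The probability is at most $C\lambda/\sqrt n$. Finitely many products $U_A\times U_B$ cover all the pairs.

In the remaining case, a labeling of $B$ lies in $M_\lambda(S)$ for a cube in which $\hat A$ is deep. By Proposition 3.1, except with probability $C\lambda/\sqrt s$, we have $|B-\hat A|\le s/n$ and $\xi(s)\le\sqrt s$. Labels then differ only in $V_{\hat Q}$, which holds at most $Cs$ points. Rescaling $s$ completes the proof. $\square$

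The quadratic response allowed by this theorem does not occur when the minimizers are nondegenerate.

**Proposition 4.1.** *Suppose $R$ is $C^2$ near $\mathcal M$, with positive definite Hessian on $\mathcal M$. Then $J_k=O_P(k)$ for $k=o(\sqrt n)$, and $J_k^*=O_P(\sqrt k)$ for $k=o(n)$.*

*Proof.* Consider $\lambda$-Lipschitz perturbations with $1\le\lambda=o(\sqrt n)$. By Theorem 4.1, with probability tending to one, $\hat A$ and the suitably labeled perturbed minimizers $B$ lie in a ball on which $R$ is strongly convex. If $r/2<|B-\hat A|\le r$, then Lemma 2.1 and (4) give $cs\le\lambda+C\xi(s)\sqrt s$. For $s\ge C\lambda$, this has probability at most $Ce^{-c\sqrt s}$. Summing over dyadic $s$ gives $n|B-\hat A|=O_P(\lambda)$, uniformly in $B$. The labels are counted as in Theorem 4.1. $\square$

We turn to infinitely many minimizers. For a skew-symmetric matrix $\Omega$, write $\Omega A=(\Omega a_1,\dots,\Omega a_K)$ and define the *torque*
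$$\tau_A(z)=\langle\psi_A(z),\Omega A\rangle=-2\langle z,\Omega a_{i_A(z)}\rangle.$$
If the rotations $e^{t\Omega}$ preserve $P$, then $R$ is constant on their orbits. Thus $\mathbb E\tau_A=0$ for every $A$ with distinct centers. Estimate (4), and the bound on the part outside $V_{\hat Q}$, hold for $\tau$ by the same argument.

**Theorem 4.2.** *Suppose that for each $A\in\mathcal M$ there is a skew-symmetric $\Omega$ such that $e^{t\Omega}$ preserves $P$ and $\Omega A\neq0$. Then*
$$\mathbb P(n\Delta_k\ge s)\asymp\mathbb P(J_k\ge s)\asymp k/\sqrt s\qquad\text{for }1\le k^2\le s\le cn.$$
*If $k\to\infty$ with $k\le\sqrt n$, then both $J_k/k^2$ and $k^2/J_k$ are bounded in probability.*

The hypothesis holds for every spherically symmetric $P$ with $m\ge2$. No assumption on the Hessian is needed.

*Proof.* The upper bounds follow from Theorem 4.1. By Lemma 2.1 with $U=\mathcal Z^K$, we have $J_k\ge cn\Delta_k-Ck$ except with probability $Ce^{-cn}$. It therefore suffices to prove the lower bounds for $n\Delta_k$.

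For each cube, fix the matrix $\Omega$ associated with its center $A^\circ$. The torque $\tau_{A^\circ}$ is nonconstant on some cell. If the cubes were chosen small enough, this cell contains translates $I,O$ of a small cube such that moving a point from $I$ to $O$ raises $\tau_A$ by at least $c$ for every $A\in U$.

Suppose $\hat A$ is deep in $U$ and $1\le s\le\delta n$. Move any $k$ points from $I$ to $O$, and suppose a new minimizer $B$ lies within $s/n$ of $\hat A$. The total torque of each sample vanishes at its own minimizer. Hence
$$ck\le\Big|\sum_l(\tau_B-\tau_{\hat A})(Z_l)\Big|\le C\xi(s)\sqrt s.\tag{5}$$
By Proposition 3.1, $\mathbb P(n\Delta_k\le s)\le Ce^{-ck/\sqrt s}$ for $k\le\sqrt n$. This proves the last assertion.

For the tail bound we split a large change into small ones. Let $H$ be a large constant and put
$$\ell=\lceil H\sqrt s/k\rceil,\qquad k'=\ell k\in[H\sqrt s,2H\sqrt s].$$
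Taking $c$ small in the condition $s\le cn$ ensures that $n$ is large and $k'\le\sqrt n$. Choose a cube in which $\hat A$ is deep with probability bounded below, and apply the chain construction to its pair $(I,O)$.

By (5), there are constants $c_3,c_4>0$, independent of $H$, and an event $E$ of probability at least $2c_3$ on which
$$n_1\ge cn,\qquad|X-n_1/2|\le C\sqrt n,$$
and the minimizers for $S(X)$ and $S(X+k')$ are at least $c_4k'^2/n$ apart in $d$. Let $Y_j$ be the value of $n\Delta_k$ for $S(X+jk)$. On $E$, the triangle inequality gives $\sum_{j<\ell}Y_j\ge c_4k'^2$.

On $E$ we also have $\beta(X)\le C\beta(X+jk)$, since $jk\le\sqrt n$. Thus $\mathbb E[\mathbf 1_E\varphi(Y_j)]\le C\,\mathbb E\varphi(n\Delta_k)$ for all $\varphi\ge0$. By Theorem 4.1,
$$\mathbb E\Big[\mathbf 1_E\sum_{j<\ell}Y_j\mathbf 1\{Y_j<s\}\Big]\le C\ell k\sqrt s\le Ck'^2/H.$$
For large $H$, Markov's inequality shows that, with probability at least $c_3$, the event $E$ occurs and some $Y_j\ge s$. Therefore $C\ell\,\mathbb P(n\Delta_k\ge s)\ge c_3$, as required. $\square$

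## 5 Limit Laws for a Circle of Minimizers

In this section we make three further assumptions.

* The density $p$ is continuous on $\mathcal Z$, and the rotations $e^{t\Omega}$ preserve $P$.
* Up to relabeling, $\mathcal M$ is a single orbit $\{e^{t\Omega}A^\circ\}$ with $\Omega A^\circ\ne0$.
* The risk $R$ is $C^2$ near $\mathcal M$, and the kernel of its Hessian at $A^\circ$ is spanned by $\Omega A^\circ$.

Let $\Sigma_{ij}\subset\mathcal Z$ be the common face of cells $i$ and $j$ of $A^\circ$. Under the rotation, it moves at the point $z$ with normal speed
$$\nu_{ij}(z)=\frac{|\langle z,\Omega(a_i^\circ-a_j^\circ)\rangle|}{|a_i^\circ-a_j^\circ|}.$$
The torque jumps across it by $2|a_i^\circ-a_j^\circ|\nu_{ij}(z)$. Define
$$\mu=\sum_{i<j}\int_{\Sigma_{ij}}\nu_{ij}\,p,\qquad\sigma^2=4\sum_{i<j}|a_i^\circ-a_j^\circ|^2\int_{\Sigma_{ij}}\nu_{ij}^3\,p,$$
$$\gamma^2=\mathbb E\tau_{A^\circ}^2,\qquad\omega=\sup_{\mathcal Z}\tau_{A^\circ}-\inf_{\mathcal Z}\tau_{A^\circ}.$$
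All four are positive. In particular, if $\mu$ or $\sigma$ vanished, the rotations would preserve the cells and hence fix their centroids.

**Theorem 5.1.** *Let $k\to\infty$, and let $\mathcal N_1,\mathcal N_2$ be independent standard normal variables.*

*(a) If $k=o(\sqrt n)$, then*
$$\frac{J_k}{k^2}\ \Longrightarrow\ \frac{\mu\omega^2}{\sigma^2}\max\big(\mathcal N_1^{-2},\mathcal N_2^{-2}\big).$$

*(b) If $k=o(n)$, then*
$$\frac{J_k^*}{k}\ \Longrightarrow\ \frac{2\mu\gamma^2}{\sigma^2}\Big(\frac{\mathcal N_1}{\mathcal N_2}\Big)^2.$$

We use the following result, in which $W$ is a standard Brownian motion.

**Theorem 5.2** (Bertoin [12]). *For $x\ge0$, let $a(x)$ be the largest minimizer over $t\ge0$ of $\int_0^t(W(v)+v-x)\,dv$. Then $(a(x)-a(0))_{x\ge0}$ has the law of the first passage process $(\inf\{t:W(t)+t>x\})_{x\ge0}$. In particular, it has stationary independent increments.*

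We need a version on a bounded interval $[-L,L]$, $L>2$. For a bounded measurable $f$, let $\theta_f(y)$ be the largest minimizer on $[-L,L]$ of $t\mapsto\int_0^t(f-y)$. The function $\theta_f$ is nondecreasing, and the minimizer is unique for all but countably many $y$. Comparing integrals gives the following fact:
$$\text{if $t$ minimizes }\int_0^t(f-g)\text{ and }y_-<g<y_+,\text{ then }\theta_f(y_-)\le t\le\theta_f(y_+).\tag{6}$$

In cases (a) and (b) respectively, put
$$Y_\varepsilon(f,y)=\frac{\max_\pm|\theta_f(y\pm\varepsilon\omega)-\theta_f(y)|}{\varepsilon^2},\qquad Y_\varepsilon(f,y)=\frac{|\theta_f(y+\varepsilon\sqrt2\gamma\mathcal N_1)-\theta_f(y)|}{\varepsilon^2}.$$
Let $\mu Y$ denote the corresponding limit in Theorem 5.1. Fix a bounded Lipschitz function $\varphi$ and a Gaussian density $\chi$. Fix also a continuous $\kappa:[-L,L]\to[0,1]$ that vanishes at $\pm L$ and equals one on $[1-L,L-1]$. Define
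$$\Phi_\varepsilon(f,y)=\mathbb E\varphi(Y_\varepsilon(f,y))-\mathbb E\varphi(Y),$$
$$\Psi_\varepsilon(f)=\sup_x\Big|\int\Phi_\varepsilon(f,y)\,\kappa(\theta_f(y))\,\chi(y-x)\,dy\Big|,$$
where the expectations are taken with $f$ fixed.

The functional $\Psi_\varepsilon$ is bounded, and adding a constant to $f$ does not change it. It is continuous in the supremum norm by dominated convergence. Indeed, the integrand vanishes for $|y|>\|f\|_\infty$, and $\theta_f(y)$ is continuous in $f$ wherever the minimizer is unique.

**Lemma 5.1.** *For a Brownian motion $W$ on $[-L,L]$, $\Psi_\varepsilon(\sigma W)\to0$ in probability as $\varepsilon\to0$.*

*Proof.* By scaling, take $\sigma=1$. Define $\Phi^a_\varepsilon(x)$ like $\Phi_\varepsilon(f,x)$, with $a$ in place of $\theta_f$ and $a(x)=a(0)$ for $x<0$.

The passage time of $W(t)+t$ over $\varepsilon x$, divided by $\varepsilon^2$, converges in law to $x^2/\mathcal N_2^2$. By Theorem 5.2, $\mathbb E\Phi_\varepsilon^a(x)\to0$ for $x>0$, and the covariance of $\Phi^a_\varepsilon$ at two distinct positive points tends to zero. Integrals of $\Phi_\varepsilon^a$ over bounded intervals thus tend to zero in $L^2$. Every sequence $\varepsilon\to0$ therefore has a subsequence along which, almost surely, $\Phi^a_\varepsilon\to0$ weak-\* in $L^\infty(0,\infty)$. We work along such a subsequence.

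Put $V(t)=W(t)+t$ and $f(t)=V(L+1+t)-V(1)$ for $|t|\le L$. The law of $f$ is equivalent to Wiener measure. Let $\mathcal Y$ be the interior of the bounded interval $\{y:|\theta_f(y)|<L\}$, and let $[y_1,y_2]\subset\mathcal Y$ have rational endpoints. For $y\in[y_1,y_2]$, the values of $\int_0^t(f-y)$ at $t=\pm L$ exceed its minimum by at least some fixed $\eta>0$.

Given $f$, the following event has positive probability:
$$y_1+V(1)>0,\qquad\int_0^1(V-V(1)-y_1)_+<\eta,\qquad\int_{2L+1}^\infty(V-V(1)-y_2)_-<\eta.$$
It suffices that $V$ stay near zero and rise just before time $1$, and that it rise quickly after time $2L+1$ and stay high. These two parts of the path are independent of each other and of $f$ when described by their increments.

On this event, $a(y+V(1))=L+1+\theta_f(y)$ for all $y\in[y_1,y_2]$. The almost sure convergence above then forces $\int_{y_1}^{y_2}\Phi_\varepsilon(f,y)\,dy\to0$, which is a property of $f$ alone. So for almost every $f$, $\Phi_\varepsilon(f,\cdot)\to0$ weak-\* on $\mathcal Y$. The functions $\kappa(\theta_f(\cdot))\chi(\cdot-x)$, $x\in\mathbb R$, form a relatively compact subset of $L^1(\mathcal Y)$. Hence $\Psi_\varepsilon(f)\to0$ almost surely along the subsequence. $\square$

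*Proof of Theorem 5.1.* Fix $\alpha,\varepsilon\in(0,1)$. We will let $n\to\infty$, then $\varepsilon\to0$, and finally $\alpha\to0$. Put $s=k^2/\varepsilon^2$ in case (a) and $s=k/\varepsilon^2$ in case (b), so that $s\to\infty$ and $s=o(n)$. Let $\chi$ be the $N(0,\alpha\gamma^2)$ density.

Set aside $\lfloor\alpha s\rfloor$ sample points, which will supply an independent random tilt. In case (b), set aside also the $k$ points to be redrawn. Call the remaining sample $S_0$, its size $n_0\sim n$, and its minimizer $\hat A_0$. The notation of Section 3 now refers to $S_0$, with $r=s/n_0$. With probability tending to one, $\hat A_0$ is deep in one of the finitely many cubes. We use the first such cube and argue on each of these events separately.

*Step 1: reduction to a line.* Let $T$ be $S$ or any of the changed samples under consideration. By the maximal inequality, the largest Lipschitz constant of the functions $(n_0/n)F_T-F_{S_0}$ has expectation at most $C(\sqrt\alpha+\varepsilon)\sqrt s$.

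Let $\mathcal L$ be the event that this constant is at most $2\sqrt s$ and that all minimizers of all these $F_T$, suitably labeled, lie within $r$ of $\hat A_0$. Markov's inequality and Theorem 4.1, with $\lambda=(\sqrt\alpha+\varepsilon)^{1/2}\sqrt s$, give
$$\limsup_n\mathbb P(\mathcal L^c)\le C(\sqrt\alpha+\varepsilon)^{1/2}.\tag{7}$$

Choose $A_Q\in Q$, put $v_Q=\Omega A_Q$, and let $\Pi_Q$ be the orthogonal projection onto the hyperplane through $A_Q$ perpendicular to $v_Q$. Any $B$ can be written as $\Pi_{\hat Q}B+rt_Bv_{\hat Q}$. Fix $L$ so that $|t_B|\le L-2$ for all $B$ within $r$ of $\hat Q$.

For each fixed $y$, uniformly over $B\in M_{y\sqrt s}(S_0)$ within $r$ of $\hat Q$,
$$\Pi_{\hat Q}B=\Pi_{\hat Q}\hat A_0+o_P(r).\tag{8}$$
Indeed, Lemma 2.1 and (4) give $\nabla R(B)-\nabla R(\hat A_0)=O_P(\sqrt s/n)=o_P(r)$. Since $\hat A_0$ approaches $\mathcal M$, the Hessian assumption yields (8).

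*Step 2: the torque along the line.* For $A$ within a fixed multiple of $r$ of $Q$, define
$$G_Q(A)=\frac1{\sqrt s}\sum_{z\in S_0}\big[(\tau_A\mathbf 1_{V_Q})(z)-\mathbb E(\tau_A\mathbf 1_{V_Q})\big].$$
This is a local empirical process of the kind studied in [17]. Its class is VC-type with envelope $C\mathbf 1_{V_Q}$, and $\mathbb E(\tau_A-\tau_B)^2\le C|A-B|$. The Lindeberg condition holds because $s\to\infty$. By [19, Theorem 2.11.22], along any deterministic sequence of pieces, $G_Q$ is asymptotically equicontinuous in $A/r$, and it converges to a Gaussian process whenever its covariances converge.

Suppose $Q$ approaches $\mathcal M$. Between $A+rtv_Q$ and $A+rt'v_Q$, each face sweeps a slab of thickness $r|t-t'|\nu_{ij}+o(r)$, up to a rotation preserving $P$. Since $p$ is continuous, we have, uniformly in $A$ and $t,t'\in[-L,L]$,
$$\begin{aligned}P(i_{A+rtv_Q}\ne i_{A+rt'v_Q})&=\mu r|t-t'|+o(r),\\ \mathbb E(\tau_{A+rtv_Q}-\tau_{A+rt'v_Q})^2&=\sigma^2r|t-t'|+o(r).\end{aligned}\tag{9}$$
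Restricting to $V_Q$ and centering change the second expression by $O(r^2)$. For deterministic $Q$ and $A$, the increments of $t\mapsto G_Q(A+rtv_Q)$ therefore converge to those of $\sigma W$.

By the last part of Proposition 3.1, $G_{\hat Q}$ is also asymptotically equicontinuous. It is bounded by $C\xi(s)$. Consequently
$$f_n(t)=G_{\hat Q}(\Pi_{\hat Q}\hat A_0+rtv_{\hat Q})-G_{\hat Q}(\hat A_0)$$
is asymptotically tight in the supremum norm, with continuous limits. We claim that
$$\lim_{\varepsilon\to0}\limsup_n\mathbb E\Psi_\varepsilon(f_n)=0.\tag{10}$$

Fix $\eta>0$ and $y,\Lambda\ge1$, and let $\lambda=C_0y\sqrt s$. Using $S_0^Q$ alone, select $A^Q\in Q\cap M_\lambda(S_0^Q)$, or take $A^Q=A_Q$ if this set is empty. Choose $\delta_n\to0$ so that $\hat Q$ is within $\delta_n$ of $\mathcal M$ with probability tending to one. For pieces within $\delta_n$ of $\mathcal M$, put
$$E_Q=\big\{\Psi_\varepsilon\big(t\mapsto G_Q(\Pi_QA^Q+rtv_Q)\big)\ge\eta\big\},$$
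and let $E_Q$ be empty otherwise. The process $G_Q$ depends only on the trace on $V_Q$, so it is independent of $S_0^Q$. Hence, uniformly in $Q$ and $S_0^Q$,
$$\mathbb P(E_Q\mid S_0^Q)\le q_\varepsilon+o(1),\qquad q_\varepsilon=\mathbb P(\Psi_\varepsilon(\sigma W)\ge\eta).$$

With probability tending to one, replacing $\hat A_0$ in the definition of $f_n$ by any point of $\hat Q\cap M_{2\lambda}(S_0)$ changes $\Psi_\varepsilon(f_n)$ by at most $\eta$. This follows from (8), equicontinuity, tightness and the continuity of $\Psi_\varepsilon$.

Let $\mathcal B$ be the event that this holds, that $\hat Q$ is within $\delta_n$ of $\mathcal M$, that $\Psi_\varepsilon(f_n)>2\eta$, and that the two bounds required in Lemma 3.2 hold. If $\hat Q=Q$ and $F_{S_0}-F_{S_0^Q}$ is $\lambda$-Lipschitz, then $\hat A_0\in M_\lambda(S_0^Q)\subseteq M_{2\lambda}(S_0)$. So $A^Q\in Q\cap M_{2\lambda}(S_0)$, and $\mathcal B$ implies $E_Q$. Lemma 3.2 and Proposition 3.1 now give
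$$\limsup_n\mathbb P(\Psi_\varepsilon(f_n)>2\eta)\le Cq_\varepsilon\Lambda^{mK}+Ce^{-cy}+Cy/\sqrt\Lambda.$$
By Lemma 5.1, $q_\varepsilon\to0$. Letting $\varepsilon\to0$, then $\Lambda\to\infty$, then $y\to\infty$ proves (10).

*Step 3: changes of the sample are tilts.* Put
$$y_n=-s^{-1/2}\sum_{z\in S\setminus S_0}\tau_{\hat A_0}(z).$$
In case (b), define $y_n'$ in the same way from the redrawn sample. By the maximal inequality, given $S_0$, moving $\hat A_0$ by $O(r)$ changes these sums by $o_P(1)$, uniformly.

Apply the central limit theorem conditionally on $S_0$. In case (a), $y_n$ converges to a variable with density $\chi$. In case (b), $(y_n,(y_n'-y_n)/\varepsilon)$ converges to a centered Gaussian pair with variances $(\alpha+\varepsilon^2)\gamma^2$ and $2\gamma^2$ and covariance $-\varepsilon\gamma^2$. As $\varepsilon\to0$, this law tends in total variation to $\chi\otimes N(0,2\gamma^2)$. In both cases the limit is independent of any limit of $f_n$.

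On $\mathcal L$, let $B$ minimize $F_T$. By (8), the orbit $t\mapsto e^{r(t-t_B)\Omega}B$, $|t|\le L$, stays within $o_P(r)$ of the line defining $f_n$. Along this orbit, $F_T/(r\sqrt s)$ has derivative $s^{-1/2}\sum_{z\in T}\tau(z)$ almost everywhere.

The torque of $S_0$ vanishes at $\hat A_0$, and $\mathbb E\tau_A=0$. By the bound following (4), points outside $V_{\hat Q}$ contribute $O_P(\sqrt r)$ to the normalized centered increments. So $S_0$ contributes $f_n(t)+o_P(1)$ to the derivative. Thus $t_B$ minimizes $\int_0^t(f_n-g_T)$ on $[-L,L]$, where, uniformly in $t$ and $T$:

* $g_S=y_n+o_P(1)$;
* in case (b), $g_T=y_n'+o_P(1)$;
* in case (a), $|g_T-y_n|\le\varepsilon\omega+o_P(1)$.

In case (a), both extremes $g_T=y_n\pm\varepsilon\omega+o_P(1)$ are attained. To see this, remove $k$ points from a small cube inside a cell on which the torque is near one extreme. Such a cube holds order $n$ points, since $\Gamma=O_P(1)$. Reinsert them inside a cell where the torque is near the other extreme.

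Finally, for any two of these minimizers,
$$N(B,B')=\mu s|t_B-t_{B'}|+o_P(s).$$
For the points of $S_0$, this follows from (8), (9) and $\xi(s)=O_P(1)$. Only $O_P(sr)$ of the other points lie in $V_{\hat Q}$, and any other matching of labels gives order $n$ disagreements.

Pass to a subsequence along which $f_n$ and the tilts converge jointly in law, with $f_n\Rightarrow f$. The limiting tilts have densities and are independent of $f$. Almost surely, they and their shifts by $\pm\varepsilon\omega$ are continuity points of $\theta_f$. Write $J$ for $J_k$ or $J_k^*$. By (6), on $\mathcal L$,
$$\frac J{\mu\varepsilon^2s}=Y_\varepsilon(f_n,y_n)+o_P(1),\qquad\kappa(\theta_{f_n}(y_n))=1+o_P(1),$$
where in case (b) the increment $\varepsilon\sqrt2\gamma\mathcal N_1$ is read as $y_n'-y_n$. Integrating out the limiting tilts and using (7), we obtain
$$\limsup_n\Big|\mathbb E\varphi\Big(\frac J{\mu\varepsilon^2s}\Big)-\mathbb E\varphi(Y)\Big|\le\limsup_n\mathbb E\Psi_\varepsilon(f_n)+C\|\varphi\|_\infty(\sqrt\alpha+\varepsilon)^{1/2}+o_\varepsilon(1).$$
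Since $\varepsilon^2s$ equals $k^2$ or $k$, the left side depends on neither $\varepsilon$ nor $\alpha$. Let $\varepsilon\to0$, using (10), and then let $\alpha\to0$. $\square$

**Example 1.** Let $P$ be uniform on the unit disc and $K=2$. An optimal partition is cut by a line, and its centroids lie on the perpendicular diameter. The problem thus reduces to $2$-means for the semicircle law. That law is log-concave, so the solution is unique [18, Section 5] and hence symmetric. Therefore $\mathcal M$ is the orbit of $\pm(a,0)$, where $a=4/(3\pi)$.

The risk is smooth near this orbit. Displacing the two centers by $(x_1,y_1)$ and $(x_2,y_2)$ changes it, to second order, by
$$\tfrac14(x_1-x_2)^2+\tfrac14(y_1+y_2)^2+\Big(\tfrac14-\tfrac4{3\pi^2}\Big)(x_1+x_2)^2.$$
The only null direction is the rotation, so Theorem 5.1 applies. The torque is $\mp2az_2$ on the two half-discs, and $\nu_{12}=|z_2|$. This gives
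$$\mu=1/\pi,\qquad\sigma^2=8a^2/\pi,\qquad\gamma^2=a^2,\qquad\omega=4a.$$
Hence
$$J_k/k^2\Rightarrow2\max(\mathcal N_1^{-2},\mathcal N_2^{-2}),\qquad J_k^*/k\Rightarrow\tfrac14(\mathcal N_1/\mathcal N_2)^2,$$
which are the two laws stated in the Introduction.

The constant $\frac14$ does not depend on the radial profile. Take any rotation-invariant planar density that satisfies our assumptions and whose optimal cut passes through the origin. Then $\mu=1/\pi$, $\gamma^2=4a^2\mathbb Ez_2^2$ and $\sigma^2=32a^2\mathbb Ez_2^2/\pi$, so again $2\mu\gamma^2/\sigma^2=\frac14$.

## 6 Conclusions

Below the $\sqrt n$ threshold, the size of the response of $K$-means depends on the geometry of its minimizers. With nondegenerate minimizers, $k$ changes reassign $O_P(k)$ points. With a continuous symmetry they reassign order $k^2$ points, and even a single change has a power-law response extending to the size of the sample.

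The distinction can be observed with heavily overlapping subsamples. For any $k\to\infty$ with $k=o(n)$, the event $J_k^*>k^{3/4}$ has probability tending to zero under Proposition 4.1 and to one under Theorem 5.1.

Our results concern exact minimizers, with $P$ and $K$ fixed. For orbits of dimension two or more, Theorem 4.2 determines the tail up to constants, but the limit law remains open.
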